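\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Short Convergence Proof for\\ Minimum-Energy Distributed Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the convergence theorem of Zamani, Shames and Ugrinovskii for minimum-energy distributed consensus. As in that theorem, the agents are scalar and disturbance-free, with common tuning parameters and constant positive filter gains. One change of variables turns the $N$ agents and their filters into an ordinary averaging network of $2N$ nodes. Exponential convergence then follows from a shrinking interval, and the consensus value from a conserved sum. No spectral analysis is needed. The proof covers every fixed directed network in which some agent's information can reach all the others, and hence every strongly connected one. A bound on the distance to consensus under bounded continuous disturbances follows.
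\end{abstract}

\section{Introduction}
Consensus among integrator agents with exact information is well understood (e.g.~see \cite{Moreau,OM}), and there are several ways of dealing with inexact information. For example, \cite{HM} treats random communication noise, \cite{BGP} treats unknown but bounded measurement errors, and \cite{SJ} gives input-to-state bounds on the disagreement. Zamani, Shames and Ugrinovskii~\cite{ZSU} equip each agent with a minimum-energy filter in the sense of Mortensen~\cite{Mortensen}. Their main result, \cite[Theorem~1]{ZSU}, states that with common tuning parameters and steady-state gains, a disturbance-free strongly connected network converges exponentially to an explicit consensus value. They base it on a lemma that locates the spectrum of the $2N\times 2N$ closed-loop matrix. The arXiv text describes the algebra as standard and omits it, and we know of no later proof. The matrix has off-diagonal entries of both signs and its blocks need not commute. Thus it is not a Laplacian, and in general it does not split along the eigenvectors of the network Laplacian.

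In this paper, we prove the theorem without examining the spectrum. We subtract from the state of each agent its estimation error divided by its filter gain. The resulting variable behaves exactly like an extra agent attached to the original one. What remains is the classical fact that repeated averaging shrinks the interval containing the states, which we prove in a few lines. The argument uses no eigenvalue estimates, Jordan forms or Perron--Frobenius theory, and it relies on no cited result. It also needs only one agent whose information can reach all the others, in place of strong connectivity.

Section~\ref{formulation} recalls the algorithm, and Section~\ref{auxiliary} introduces the change of variables. The theorem is stated and proved in Section~\ref{convergence}, where bounded disturbances are also treated. Section~\ref{example} works through a two-agent example, and Section~\ref{conclusions} closes the paper.

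\section{Consensus Problem Formulation}\label{formulation}
We use the notation of~\cite{ZSU}. The agents $1,\dots,N$ are the nodes of a fixed directed graph without self-loops. Agent $i$ receives information from the agents $j\in\mathcal{N}_i$, with weights $a_{ij}>0$, and we set $a_{ij}=0$ for all other $j$. The degrees, the degree matrix and the Laplacian are
\[
d_i\triangleq\sum_{j}a_{ij},\quad \Delta\triangleq\mbox{Diag}(d_i),\quad L\triangleq[a_{ij}]-\Delta .
\]
Thus $L\one=0$, where $\one$ is a vector of ones. We call $r$ a \emph{root} if for every $i$ there is a sequence $i=i_0,\dots,i_m=r$, $m\geq0$, with $i_l\in\mathcal{N}_{i_{l-1}}$ for $1\leq l\leq m$. In a strongly connected network every node is a root. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

Agent $i$ has a scalar state obeying $\dot x_i=u_i+B_i\delta_i$, where $\delta_i$ is a disturbance. It has a measurement $y_{ii}$ of $x_i$ and measurements $y_{ij}$ of $x_j$, $j\in\mathcal{N}_i$, all with additive errors. Under the common tuning $R_{ii}=R>0$, $S_{ij}=S>0$, $G_{ij}=1$ assumed in \cite[(20)]{ZSU}, its input $u_i$ and state estimate $\hat x_i$ are given by
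\begin{equation}\label{algorithm}
\begin{split}
u_i&=\frac1S\sum_{j\in\mathcal{N}_i}a_{ij}(y_{ij}-\hat x_i),\\
\dot{\hat x}_i&=u_i+Q_i^*\Big[\frac{y_{ii}-\hat x_i}{R}+\frac1S\sum_{j\in\mathcal{N}_i}a_{ij}(y_{ij}-\hat x_i)\Big].
\end{split}
\end{equation}
For unit weights this is \cite[(19)]{ZSU}, with the static estimates of the neighbors eliminated. The gain $Q_i^*>0$ is the steady state of a scalar Riccati equation. The initialization $\Xi_i=1/Q_i^*$ assumed in \cite[(18)]{ZSU} keeps the gain at that value. We use only the positivity of the gains, which may differ between agents.

Let $e_i\triangleq\hat x_i-x_i$ be the estimation error, and put
\[
Q^*\triangleq\mbox{Diag}(Q_i^*),\quad \Xi\triangleq(Q^*)^{-1},\quad
\tilde L\triangleq\frac{L}{S},\quad\tilde\Delta\triangleq\frac{\Delta}{S}.
\]
Without disturbances we have $\delta_i=0$, $y_{ii}=x_i$ and $y_{ij}=x_j$. The vector $v\triangleq[x^\top\;e^\top]^\top$ then obeys the global system \cite[(23)]{ZSU},
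\begin{equation}\label{global}
\dot v=Fv,\quad
F\triangleq\begin{bmatrix}\tilde L&-\tilde\Delta\\ Q^*\tilde L&-Q^*(\frac1RI+\tilde\Delta)\end{bmatrix}.
\end{equation}

\section{Auxiliary State Design}\label{auxiliary}
The key observation is that the second block row of $F$ contains a copy of the first. Indeed, \eqref{global} can be written as
\begin{equation}\label{rows}
\dot x=\tilde Lx-\tilde\Delta e,\qquad \Xi\dot e=\dot x-\frac1Re .
\end{equation}
We therefore define the auxiliary state
\begin{equation}\label{z}
z\triangleq x-\Xi e,\qquad\mbox{so that}\qquad \dot z=\frac1Re .
\end{equation}
Substituting $e=Q^*(x-z)$ into the equations for $\dot x$ and $\dot z$ gives
\begin{equation}\label{averaging}
\boxed{
\begin{aligned}
\dot x_i&=\sum_{j\in\mathcal{N}_i}\frac{a_{ij}}{S}(x_j-x_i)+\frac{d_iQ_i^*}{S}(z_i-x_i),\\
\dot z_i&=\frac{Q_i^*}{R}(x_i-z_i).
\end{aligned}}
\end{equation}
This is the ordinary consensus protocol on $2N$ nodes. Each $x_i$ moves towards its neighbors and towards $z_i$, and each $z_i$ moves towards $x_i$.

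\begin{remark}
Auxiliary graphs have been used before to bring first-order consensus theory to bear on second-order agents, e.g.~by Qin, Gao and Zheng~\cite{QGZ}. A graph of the same shape as in~\eqref{averaging}, with one private node per agent, is built on purpose in Wang's discrete-time privacy scheme~\cite{Wang}. The contribution here is the substitution~\eqref{z}, which shows that the filter loop~\eqref{global} already has this structure for all positive gains.
\end{remark}

\section{Convergence Results}\label{convergence}
We begin with the disturbance-free system. For strongly connected networks, the following statement is \cite[Theorem~1]{ZSU}.

\begin{theorem}\label{main}
Let $R$, $S$ and all $Q_i^*$ be positive constants. Suppose that the network has a root, as it does when it is strongly connected. Let $\omega\in\mathbb{R}^N$ be nonzero with $\omega^\top\tilde L=0$. Then $\omega^\top(I+R\tilde\Delta)\one\neq0$, and there are $a,b>0$ such that every solution of~\eqref{global} satisfies
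\begin{equation}\label{decay}
\left\|\begin{bmatrix}x(t)-x^*\one\\ e(t)\end{bmatrix}\right\|
\leq b\exp(-at)\left\|\begin{bmatrix}x(0)\\ e(0)\end{bmatrix}\right\|
\end{equation}
for all $t\geq0$, where
\begin{equation}\label{value}
x^*=\frac{\omega^\top(I+R\tilde\Delta)x(0)-\omega^\top(R\Xi\tilde\Delta)e(0)}{\omega^\top(I+R\tilde\Delta)\one}.
\end{equation}
\end{theorem}

The proof uses the following property of averaging networks. The property and its proof are classical: the argument is Markov's contraction for stochastic matrices, cf.~\cite{Seneta}, and a time-varying version is \cite[Theorem~1]{Moreau}.

\begin{lemma}\label{contraction}
Let $M\in\mathbb{R}^{n\times n}$ have nonnegative off-diagonal entries and zero row sums. Suppose that there is an index $r$ such that every index $k$ has a chain $k=k_0,\dots,k_m=r$, $m\geq0$, with all $M_{k_{l-1}k_l}>0$. Then there is $p\in(0,1)$ such that each solution of $\dot\xi=M\xi$ satisfies, for some $c\in\mathbb{R}$,
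\[
\|\xi(t)-c\one\|\leq2\sqrt n\,(1-p)^{t-1}\|\xi(0)\|,\quad t\geq0 .
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ so that $M+\gamma I$ has no negative entry. For $t\geq0$ the matrix
\begin{equation}\label{series}
\exp(tM)=\exp(-\gamma t)\sum_{m\geq0}\frac{t^m}{m!}(M+\gamma I)^m
\end{equation}
is nonnegative, and its rows sum to one because $M\one=0$. Each entry of $\xi(s+t)$ is thus a convex combination of the entries of $\xi(s)$. Hence the intervals
\[
J(t)\triangleq[\min_k\xi_k(t),\ \max_k\xi_k(t)]
\]
are nested, and they have a common point $c$.

A chain of length $m$ from $k$ to $r$ makes the $(k,r)$ entry of $(M+\gamma I)^m$ positive. By~\eqref{series}, all entries in column $r$ of $\exp(M)$ are then at least some $p\in(0,1)$. Separating the weight $p$ on $\xi_r(s)$ from each convex combination gives
\[
J(s+1)\subseteq p\,\xi_r(s)+(1-p)J(s).
\]
So the lengths satisfy $|J(t)|\leq(1-p)^{\lfloor t\rfloor}|J(0)|$. The claim follows, since $\|\xi(t)-c\one\|\leq\sqrt n\,|J(t)|$ and $|J(0)|\leq2\|\xi(0)\|$.
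\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{main}:}
Write~\eqref{averaging} as $\dot\xi=M\xi$ with $\xi=[x^\top\;z^\top]^\top$. The matrix $M$ has nonnegative off-diagonal entries and zero row sums. The row of $z_i$ is positive at $x_i$, and the row of $x_i$ is positive at each $x_j$, $j\in\mathcal{N}_i$. Every index therefore has a chain to the state of a root, and Lemma~\ref{contraction} applies. The linear map $\xi\mapsto v$ is invertible and sends $c\one$ to $[c\one^\top\;0]^\top$. This gives~\eqref{decay}, with $a=-\ln(1-p)$ and with $c$ in place of $x^*$.

It remains to identify $c$. By~\eqref{rows} and~\eqref{z},
\[
\frac{d}{dt}\,\omega^\top(x+R\tilde\Delta z)=\omega^\top(\tilde Lx-\tilde\Delta e+\tilde\Delta e)=0 .
\]
Equating the limit of this sum with its initial value yields
\[
c\,\omega^\top(I+R\tilde\Delta)\one=\omega^\top(I+R\tilde\Delta)x(0)-\omega^\top(R\Xi\tilde\Delta)e(0).
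\]
This holds for every initial condition. For $x(0)=\omega$ and $e(0)=0$ the right side is at least $\|\omega\|^2>0$, so the coefficient $\omega^\top(I+R\tilde\Delta)\one$ is nonzero. Dividing by it gives $c=x^*$ for every initial condition. \hfill$\blacksquare$
\medskip

\begin{remark}
The spectral statement \cite[Lemma~1]{ZSU} was not used, but it also follows from~\eqref{averaging}, for an arbitrary network. The matrix $F$ is similar to $M$, and $M+\gamma I$ is nonnegative with row sums $\gamma$. Each eigenvalue $\lambda$ of $F$ thus satisfies $|\lambda+\gamma|\leq\gamma$, so it is zero or has negative real part. The zero eigenvalue is semisimple because~\eqref{series} is bounded. By~\eqref{rows}, $Fv=0$ exactly when $e=0$ and $Lx=0$. Hence zero has multiplicity $q=\dim\ker L$, and the other $2N-q$ eigenvalues have negative real parts.
\end{remark}

We now restore the disturbances. They enter the agents and their filters linearly, so~\eqref{global} becomes
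\begin{equation}\label{perturbed}
\dot v=Fv+\varphi(t),
\end{equation}
where $\varphi$ is a fixed linear function of the actuation and measurement errors. The following assumption holds whenever those errors are bounded and continuous.

\begin{assumption}\label{bounded}
The input $\varphi$ is continuous, and $\|\varphi(t)\|\leq\varphi_{max}$ for all $t\geq0$.
\end{assumption}

\begin{theorem}\label{iss}
Suppose that Assumption~\ref{bounded} and the hypotheses of Theorem~\ref{main} hold, and let $a,b$ be as in~\eqref{decay}. Then every solution of~\eqref{perturbed} satisfies, for $t\geq0$,
\begin{equation}\label{issbound}
\begin{split}
\min_{c\in\mathbb{R}}\left\|\begin{bmatrix}x(t)-c\one\\ e(t)\end{bmatrix}\right\|
&\leq b\exp(-at)\|v(0)\|\\
&\quad+\frac{b\varphi_{max}}{a}\big(1-\exp(-at)\big).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi$ be the linear map $v(0)\mapsto[x^*\one^\top\;0]^\top$ defined by~\eqref{value}, and let $E(t)\triangleq\exp(tF)-\Pi$. By~\eqref{decay}, $\|E(t)\|\leq b\exp(-at)$. Variation of constants gives
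\[
\begin{split}
v(t)&-\Pi\Big(v(0)+\int_0^t\varphi(s)\,ds\Big)\\
&=E(t)v(0)+\int_0^tE(t-s)\varphi(s)\,ds .
\end{split}
\]
The vector subtracted on the left has the form $[c\one^\top\;0]^\top$. Taking norms proves~\eqref{issbound}.
\end{proof}

\begin{remark}
Theorem~\ref{iss} is a corrected form of \cite[Theorem~2]{ZSU}. The bounds \cite[(25), (28)]{ZSU} are printed with $\|v(t)\|$ on the left, and in that form they fail at the undisturbed equilibrium $x=\one$, $e=0$. Nor can $c$ in~\eqref{issbound} be held fixed: the constant input $\varphi=[\one^\top\;0]^\top$ has $F\varphi=0$ and admits the drifting solution $v(t)=t\varphi$. As in~\cite{SJ}, it is the disagreement that stays bounded.
\end{remark}

Finally, the auxiliary states explain how the parameters affect the consensus value. Formula~\eqref{value} reads
\[
x^*=\frac{\sum_i\omega_i\big(x_i(0)+(Rd_i/S)\,z_i(0)\big)}{\sum_i\omega_i(1+Rd_i/S)} .
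\]
Each auxiliary node thus counts $Rd_i/S$ times as much as its agent, and it starts at the offset $-e_i(0)/Q_i^*$ from that agent.

\section{Numerical Example}\label{example}
A small example shows why the interval argument needs the change of variables. Take $N=2$, $a_{12}=a_{21}=1$, $R=1$, $S=2$ and $Q^*=I$. Let $x(0)=0$ and $\hat x(0)=e(0)=[-6\;\;0]^\top$, so that $z(0)=[6\;\;0]^\top$. With $\sigma\triangleq\exp(-t/2)$, the solution of~\eqref{averaging} is
\[
\begin{split}
x_{1,2}(t)&=1-\sigma^3\pm(\sigma-\sigma^4),\\
z_{1,2}(t)&=1+2\sigma^3\pm(2\sigma+\sigma^4).
\end{split}
\]
The limit is $x^*=1$, in agreement with~\eqref{value} for $\omega=\one$. The agents start in agreement, separate, and meet again outside the interval $[-6,0]$ that contains all initial states, estimates and errors. The intervals spanned by $x$, by $(x,\hat x)$ or by $(x,e)$ are therefore not nested in time. The interval spanned by $(x,z)$ starts as $[0,6]$ and shrinks monotonically to the point $1$.

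\section{Conclusions}\label{conclusions}
With common tuning parameters and constant positive gains, the disturbance-free algorithm of~\cite{ZSU} is an ordinary consensus protocol in the variables $x$ and $x-\Xi e$. This gives a short proof of exponential convergence, and of the formula for the limit, on any fixed network with a root. It also bounds the distance to consensus under bounded continuous disturbances. The identity~\eqref{rows} relies on the input and the filter weighting the neighbors in the same proportions. Tunings in which $G_{ij}$ varies with $j$ lose this property, and they are covered neither by \cite[Theorem~1]{ZSU} nor by the present argument.

\end{document}
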